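# LOWER BOUNDS ON EQUILIBRIUM PORTFOLIOS IN LARGE RANDOM ECONOMIES WITH INCOMPLETE ASSET MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for general equilibrium with incomplete asset (GEI) markets have been tested by fixing the assets and drawing a growing number $I$ of consumers at random. Their convergence theory needs bounded portfolios and a well-conditioned Jacobian. We show how fast both can deteriorate. For every $n\ge1$ we construct a market with three goods, $4n+6$ states, $2n+5$ assets and independently drawn logarithmic consumers. With probability tending to one its equilibrium is unique and regular, and portfolios have order $I^{2^{n-1}}$. This is close to the worst case. For logarithmic consumers whose endowments are bounded, bounded away from zero and have a bounded density given tastes, the exponent is at most $2^{O(S\log S)}$ with $S$ states, at most $S$ assets and a fixed number of goods. Growth already occurs in the benchmark of Esteban-Bravo (2004), read with quadratic utilities and independent endowments. Its interior equilibria have portfolios of order $\sqrt I$, and their asset span has no deterministic limit.

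**Keywords:** Incomplete markets, computation of equilibria, random economies, short-sale bounds.

**JEL classification:** C62; C63; D52.

## 1 Introduction

Since Hart (1975) it has been known that equilibria with real assets may fail to exist, because the return matrix can lose rank as spot prices move. Duffie and Shafer (1985) proved that failure is exceptional in the space of endowments and asset payoffs. Their theorem does not say how close to a loss of rank an equilibrium may lie, and hence how large its portfolios may be.

This question matters for computation. The homotopy methods of Brown et al. (1996), DeMarzo and Eaves (1996) and Schmedders (1998) each contain a device for passing through a loss of rank. Esteban-Bravo (2004) instead applies a Gauss–Newton interior-point method to the first-order conditions. Its convergence analysis assumes that the iterates are bounded and that the Jacobian is well conditioned. That paper also proposes non-binding short-sale bounds as a numerical aid. It studies scale by fixing the assets and sampling up to 60 consumers, and attributes the cost of scale mainly to function evaluations.

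We ask whether these hypotheses can hold with constants that are uniform in the population, or at least polynomial of moderate degree. One might expect so, since sampling perturbs every market by about $I^{-1/2}$ per head and should keep prices away from degenerate values. The answer is negative. We construct economies with logarithmic consumers in which the market cancels this noise to order $I^{-2^{n-1}}$ and portfolios grow like $I^{2^{n-1}}$ (Theorem 2). An upper bound for such consumers and arbitrary assets shows that the logarithm of this exponent is optimal up to a factor $O(\log S)$ (Theorem 3). We then show that the benchmark of Esteban-Bravo (2004) itself approaches a loss of rank as it grows (Theorem 5).

The closest earlier work is of three kinds. Bhattacharya and Majumdar (1973), Weller (1982) and Nummelin (2000) prove limit theorems for prices in random exchange economies without real assets. Easley and O'Hara (2016) show that the real economy alone places no bound on trading volume. Repeated squaring is a standard source of doubly exponential quantities, used for equilibria with exactly specified data by Etessami and Yannakakis (2010). We borrow that device, and we follow Duffie and Shafer in treating the asset span as an unknown. What is new is that the squaring survives noise in every consumer's data, and that no other equilibrium exists. We know of no earlier growth rate for portfolios in random GEI economies.

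Section 2 describes the model. Section 3 gives the construction and the two bounds. Section 4 treats the benchmark and the consequences for the algorithm. Proofs are in Appendix A.

## 2 The GEI model

There are $I$ consumers, $D\ge2$ goods and $C$ real assets. State $0$ is the first period, and states $1,\dots,S$ occur in the second. The $D\times C$ matrix $A_s$ lists the assets' deliveries in state $s$. The return matrix $V(p)$ has rows $V_s(p)=p_s^TA_s$, and $\Delta(p)$ denotes its least positive singular value. Rescaling the prices in a state does not affect portfolios, so we take each $p_s$ in the unit simplex unless stated otherwise.

At asset prices $q$, let $W$ be $V(p)$ with the row $-q^T$ placed on top. A portfolio $\theta_i$ yields transfers $\tau_i=W\theta_i$ and incomes
$$m_{is}=\bar m_{is}+\tau_{is},\qquad \bar m_{is}=p_s\cdot w_{is},$$
where $w_i$ is the endowment. Write $L$ for the range of $V(p)$ and $T$ for the range of $W$. In an equilibrium each consumer maximizes utility $U_i$ and all markets clear. The algorithm of Esteban-Bravo (2004) solves the system $H=0$ given by
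$$\delta_{is}\nabla_{x_{is}}U_i(x_i)=p_s,\qquad p_s\cdot(x_{is}-w_{is})=\tau_{is},\qquad \sum_{s\ge1}\frac{\delta_{i0}}{\delta_{is}}V_s(p)=q^T,$$
$$\sum_i(x_i-w_i)=0,\qquad\sum_i\theta_i=0 .$$
A solution with positive $x,\delta,p$ is an *interior equilibrium*. It is *regular* if the Jacobian $J$ of $H$ has full column rank once prices are normalized.

A consumer is *logarithmic* if
$$U_i(x_i)=\sum_{s=0}^S\sum_g\alpha_{ig}\log x_{isg},$$
with $\alpha_i$ in the open unit simplex. Such a consumer spends the share $\alpha_{ig}$ of income on good $g$. The optimal transfer is characterized by $(1/m_{is})_s\perp T$, and every equilibrium is interior.

Throughout, the types $\omega_i=(\alpha_i,w_i)$ are independent and identically distributed, and the assets do not depend on $I$. We write $\langle f\rangle=I^{-1}\sum_if_i$. "With high probability" means with probability tending to one as $I\to\infty$. The notation $X\asymp_Pb_I$ means that $X/b_I$ and $b_I/X$ are both $O_P(1)$. When there are several equilibria, such bounds are uniform over them.

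## 3 The size of equilibrium portfolios

### 3.1 The construction

**Example 1** ***A market that squares.***

Fix $n\ge1$, an integer $N$ and $\sigma\in(0,1/2)$. The goods are $0,1,2$. A portfolio has $C=2n+5$ coordinates
$$\beta,\ u,\ v,\ f_0,\dots,f_n,\ h_0,\dots,h_n .$$
The $S=4n+6$ future states are $1,2,3$ and a set $\mathcal G$ consisting of $a_j,b_j,c_j$ for $0\le j\le n$ and $d_j$ for $1\le j\le n$. Table 1 gives the payoffs, where
$$y_s=N\,Z_s\cdot(p_{s0}-p_{s1},\ p_{s0}-p_{s2}),\qquad s\in\mathcal G. \tag{1}$$

| State $s$ | Payoff of the portfolio | $Z_s$ |
|---|---|---|
| $1$ | $\beta+f_n$ | |
| $2$ | $\beta+h_n$ | |
| $3$ | $\beta$ | |
| $a_j$ | $\beta+f_j-y_su$ | $(1,0)$ |
| $b_j$ | $\beta+h_j-y_sv$ | $(0,1)$ |
| $c_j$ | $\beta+f_j+h_j-y_s(u+v)$ | $(1,1)$ |
| $d_j$ | $\beta+f_j+h_{j-1}-y_s(f_{j-1}+v)$ | $(1,1)$ |

Table 1: Payoffs in Example 1.

The bundle $(1,1,1)$ has value one, so these are real assets. Their deliveries lie in $\{0,1,\pm N,-2N\}$.

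Consumers are logarithmic, with $\alpha$ uniform on the simplex. Put $\tilde\alpha_s=\alpha_s-\frac13$ for the states $s=0,1,2$, and $\tilde\alpha_s=0$ for all other states. Endowments are
$$w_{sg}=1+\sigma(\tilde\alpha_s+\zeta_{sg}),$$
where the $\zeta_{sg}$ are uniform on $[-1,1]$ and independent of each other and of $\alpha$.

### 3.2 Lower and upper bounds

**Theorem 2** ***Lower bound.*** *For every $n\ge1$ there are $N$ and $\sigma$ for which Example 1 has the following properties as $I\to\infty$.*

*(a) With high probability there is exactly one equilibrium. It is regular, and $V(p)$ has rank $C$.*

*(b) All spot prices equal $\frac13+O_P(I^{-1/2})$. In state $s=a_n$, however, $|p_{s0}-p_{s1}|\asymp_PI^{-2^{n-1}}$. Moreover, $\Delta(p)=O_P(I^{-2^{n-1}})$.*

*(c) We have $\max_i|\theta_i|=O_P(I^{2^{n-1}})$. The average absolute position in asset $u$ satisfies*
$$I^{-2^{n-1}}\langle|u|\rangle\ \Longrightarrow\ c\,|\mathcal N|^{-2^n},$$
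*where $c>0$ and $\mathcal N$ is standard normal.*

For instance, with 17 assets and 30 states the average position grows like $I^{32}$.

The mechanism is as follows. Consumers want to insure states 1 and 2. If they cannot, uninsured income is correlated with tastes and moves spot prices. For large $N$ this is incompatible with equilibrium. If they can, Table 1 forces $y_{a_j}$ to be close to $y_{a_{j-1}}^2$, and the insuring portfolios pay only about $y_{a_0}^{2^n}$ per unit. Sampling noise determines $y_{a_0}$, while small adjustments of the asset span absorb the noise in the other $y_s$.

For the upper bound, we replace each portfolio by the portfolio of least norm with the same payoff. This preserves equilibrium.

**Theorem 3** ***Upper bound.*** *Fix any asset matrix. Suppose that consumers are logarithmic, that $w$ lies in a compact subset of the open positive orthant, and that its conditional density given $\alpha$ is uniformly bounded. Then, uniformly over all equilibria,*
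$$\max_i|\theta_i|=O_P(I^\kappa),\qquad\kappa=(S+1)D\,(2C)^{S(D-1)} .$$
*If $V(p)$ has rank $S$ for some $p$, one may take $\kappa=S(S+1)D$.*

Example 1 satisfies the hypotheses. Hence, for $D=3$, $S=4n+6$ and $C\le S$, the worst exponent in this class lies between $2^{(S-10)/4}$ and $2^{O(S\log S)}$. By the last assertion, an exponential exponent requires markets to be incomplete at all prices.

## 4 Large-scale computations

### 4.1 The benchmark

**Example 4** ***The large-scale test of Esteban-Bravo (2004, Example 3).***

There are two goods, three future states and two assets, with
$$A^T=\begin{bmatrix}1&0&1&0&1&0\\2&-1&1&0&2&-1\end{bmatrix}.$$
Utilities are
$$U_i(x)=-\sum_{s=0}^3\pi_s\big(B-x_{s1}^{\alpha_i}x_{s2}^{1-\alpha_i}\big)^2,\qquad B=57,\quad\pi=(1,\tfrac13,\tfrac13,\tfrac13).$$
The parameter $\alpha_i$ is uniform on $[0,1]$ and the coordinates of $w_i$ are uniform on $[0.75,1.25]$. We take all these draws to be independent.

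The utility printed in that paper lacks the square and the leading minus sign, and is therefore decreasing. We use the quadratic form of the underlying example of DeMarzo and Eaves (1996).

**Theorem 5** ***The benchmark is asymptotically singular.*** *In Example 4 an interior equilibrium exists with high probability. Uniformly over interior equilibria,*
$$\Delta(p)=O_P(I^{-1/2}),\qquad\langle|\theta_2|\rangle\asymp_P\sqrt I,\qquad\max_i|\theta_i|\asymp_P\sqrt I,$$
*where $\theta_2$ is the position in the second asset. No selection of interior equilibria has an asset span $L$ converging in probability to a fixed plane.*

The two assets have identical returns when the two goods have equal prices, and the law of large numbers pushes prices to that point. The second dimension of the asset span is therefore chosen by sampling error.

### 4.2 Consequences for the algorithm

Assumption A.3 of Esteban-Bravo (2004) asks for a constant that bounds both $\|J^TJ\|$ and $\|(J^TJ)^{-1}\|$.

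**Corollary 6** *Let $\kappa=1/2$ in Example 4. Let $\kappa=2^{n-1}$ in Example 1, with the parameters of Theorem 2.*

*(a) If $\bar\theta_I=o(I^\kappa)$, then with high probability no interior equilibrium satisfies $\theta_{ic}\ge-\bar\theta_I$ for all $i,c$.*

*(b) At every interior equilibrium the least singular value of $J$ is $O_P(I^{-2\kappa})$. Thus the constant in Assumption A.3 and the condition number of $J^TJ$ are at least of order $I^{4\kappa}$ in probability.*

Even on the benchmark, then, a fixed short-sale bound eventually excludes every solution that the algorithm seeks.

## 5 Summary and conclusions

Sampling the consumers does not keep GEI equilibria away from a loss of rank. Portfolios grow like $\sqrt I$ in the benchmark, and like a power of $I$ exponential in the number of assets in Example 1. Guarantees based on bounded portfolios or on the conditioning of the first-order system must allow for this growth.

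Our results are asymptotic, for fixed assets, and we have not computed $N$ or $\sigma$. They concern size and conditioning, and do not give a lower bound on iteration counts. The logarithmic gap between Theorems 2 and 3 remains open.

## 6 Appendix A. Proofs

We write $P_L$ for orthogonal projection onto $L$, $Q_L$ for the complementary projection, $\mathbf e_s$ for coordinate vectors and $\mathbf 1$ for a vector of ones. For matrices, $|\cdot|$ is the Frobenius norm. The constant $K$ may change from line to line.

### A.1 Preliminaries

**Lemma 7** *Let $\psi(z,\omega)$ be smooth in $z$ near a compact set, with each $z$-derivative bounded uniformly in $\omega$. Then $\langle\psi\rangle-\mathbb E\psi=O_P(I^{-1/2})$ in $C^2$.*

*If $z_0$ is a nonsingular zero of $\mathbb E\psi$, then with high probability $\langle\psi\rangle$ has exactly one zero $z_I$ in a fixed neighbourhood of $z_0$, and it is nonsingular. The vector $\sqrt I(z_I-z_0)$ is asymptotically centred normal, and is nondegenerate if $\psi(z_0,\cdot)$ has nonsingular covariance. If $\psi$ and $z_0$ depend smoothly on a parameter in a compact interval, then $z_I-z_0=O_P(I^{-1/2})$ in the $C^1$ norm in that parameter.*

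**Proof.** Each derivative of $\langle\psi\rangle-\mathbb E\psi$ has pointwise variance $O(1/I)$. Integrate and apply the Sobolev embedding. The rest follows from the implicit function theorem and the central limit theorem. ■

In our applications, $\psi$ consists of coordinates of $\tau\in T$ and, for each state, $D-1$ linear combinations of the excess demands that are independent of their total value. *Its covariance is nonsingular.* Indeed, suppose a linear combination of its components is constant on the support of the types. Changing $w_s$ at fixed value leaves $\tau$ and consumption unchanged, so the coefficients of the excess demands vanish. Moving $\bar m$ along $T$ changes $\tau$ by the opposite amount, so the other coefficients vanish too.

**Lemma 8** *Suppose consumers are logarithmic and endowments lie in $[\underline w,\overline w]\subset(0,\infty)$. In every equilibrium, all $m_{is}$ lie in a compact subset of $(0,\infty)$ depending only on $S,\underline w,\overline w$, and*
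$$p_{sg}=\langle\alpha_gm_s\rangle/\langle w_{sg}\rangle. \tag{2}$$
*If all endowments are $1+O(\sigma)$ and $\sigma$ is small, then all incomes are $1+O(\sigma)$, uniformly in $I$.*

**Proof.** Equation (2) is market clearing. Since $1/m_i\perp T$,
$$\sum_s\frac{m_{js}}{m_{is}}=\sum_s\frac{\bar m_{js}}{m_{is}}\le\frac{\overline w}{\underline w}\sum_s\frac{\bar m_{is}}{m_{is}}=\frac{\overline w}{\underline w}(S+1).$$
Together with $\langle m\rangle=\langle\bar m\rangle$, this proves the first claim.

For the last claim, add this inequality to the one with $i,j$ exchanged. We get $\sum_s(m_{is}-m_{js})^2/(m_{is}m_{js})=O(\sigma)$, so $\varepsilon:=\max_i|m_i-\mathbf 1|=O(\sqrt\sigma)$. Expanding $1/m_i\perp T$ gives $P_T(m_i-m_j)=O(\varepsilon^2)$. Also $Q_T(m_i-m_j)=Q_T(\bar m_i-\bar m_j)=O(\sigma)$. Averaging over $j$ gives $\varepsilon=O(\sigma+\varepsilon^2)$, and hence $\varepsilon=O(\sigma)$. ■

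### A.2 The return matrix of Example 1

Put $\nu=2^n$ and regard $V$ as a function of $y\in\mathbb R^{\mathcal G}$. Let $V^\circ(y)$ be $V(y)$ without the columns $u,v$. Let $E=(\mathbf e_1,\mathbf e_2)$, an $S\times2$ matrix. Rows $3,a_j,b_j,1,2$ show that $[V^\circ(y),E]$ has rank $C$ for every $y$. Let $L^*$ be its range at $y=0$. The columns $u,v$ of $V(0)$ vanish, so $L^*$ contains the range of $V(0)$.

Define a curve by
$$\gamma_{a_j}(t)=\gamma_{b_j}(t)=\gamma_{c_j}(t)=t^{2^j},\qquad\gamma_{d_j}(t)=t^{2^{j-1}}.$$
Let $\Theta(t)$ be the $C\times2$ matrix with rows
$$\beta=(0,0),\quad u=(1,0),\quad v=(0,1),\quad f_j=(t^{2^j},0),\quad h_j=(0,t^{2^j}).$$
Treating $Z_s$ as a row vector, Table 1 gives
$$V(\gamma(t))\Theta(t)=t^\nu E,\qquad V(y)\Theta(1)=E+\sum_{s\in\mathcal G}(1-y_s)\mathbf e_sZ_s. \tag{3}$$
Differentiating the first identity at $t=1$ gives
$$V(\mathbf 1)\Theta'(1)=\nu E+\sum_{s\in\mathcal G}\gamma_s'(1)\mathbf e_sZ_s. \tag{4}$$

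For an $S\times2$ matrix $R$ with rows $R_s$, put $\rho_s=R_s\cdot Z_s$ for $s\in\mathcal G$. In the next two lemmas $y$ ranges over a bounded set, on which the constants may depend.

**Lemma 9** *Let $L$ contain the range of $V(y)$, with $\dim L\le C$. Suppose $R=Q_LE$ is sufficiently small, and put $t=y_{a_0}$. Then the columns of $[V^\circ(y),E-R]$ are a basis of $L$. Moreover, $V(y)\Theta=(E-R)G$ for matrices $\Theta$ and $G$ such that*
$$y=\gamma(t)+O(|R||t|^\nu),\qquad\Theta=\Theta(t)+O(|R||t|^\nu),\qquad G=t^\nu\big(\mathrm{Id}+O(|R|)\big).$$
*In particular, $V(y)$ has rank $C$ if $t\neq0$.*

**Proof.** The $C$ columns lie in $L$ and are independent for small $R$, so they form a basis. Expanding the columns $u,v$ of $V(y)$ in this basis gives $V(y)\Theta=(E-R)G$, where the rows $u,v$ of $\Theta$ are $(1,0),(0,1)$.

Write $\approx$ for equality up to $O(|R||G|)$, and name the rows of $\Theta$ after the assets. The rows of the matrix equation give, in turn:

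- Row $3$: $\beta\approx0$.
- Rows $a_j,b_j$: $f_j\approx(y_{a_j},0)$ and $h_j\approx(0,y_{b_j})$.
- Row $c_j$: $y_{a_j}\approx y_{c_j}\approx y_{b_j}$.
- Row $d_j$: $y_{d_j}\approx y_{b_{j-1}}$ and $y_{a_j}\approx y_{d_j}y_{a_{j-1}}$.

By induction, $y\approx\gamma(t)$ and $\Theta\approx\Theta(t)$. Rows $1,2$ then give $G\approx t^\nu\mathrm{Id}$. For small $R$ this implies $|G|=O(|t|^\nu)$, which proves the estimates. If $t\ne0$, then $G$ is invertible and the range of $V(y)$ contains the whole basis. ■

**Lemma 10** *Every $S\times2$ matrix $R$ with $R^TV^\circ(y)=0$ satisfies $|R|\le K(|\rho|+|E^TR|)$.*

**Proof.** Call a quantity small if it is $O(|\rho|+|E^TR|)$. The rows $R_1,R_2$ are small. Omitting rows with nonexistent indices, the columns $h_j$ and $f_j$ show that
$$R_{b_j}+R_{c_j}+R_{d_{j+1}}\qquad\text{and}\qquad R_{a_j}+R_{c_j}+R_{d_j}-y_{d_{j+1}}R_{d_{j+1}}$$
are small. We descend from $j=n$, assuming that $R_{d_{j+1}}$ is small.

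The second coordinate of $R_{b_j}$ is $\rho_{b_j}$, so the second coordinate of $R_{c_j}$ is small. The coordinates of $R_{c_j}$ sum to $\rho_{c_j}$. Hence $R_{c_j}$ is small, and so is $R_{b_j}$. Now $R_{a_j}+R_{d_j}$ is small, and the same argument with first coordinates applies to these two rows. Finally, the column $\beta$ bounds $R_3$. ■

**Lemma 11** *For all sufficiently large $M$, the system*
$$Q_LV(y)=0,\qquad\dim L\le C,\qquad y=-M\rho\quad\text{with }R=Q_LE \tag{5}$$
*has the unique solution $(0,L^*)$. Its linearization there has only the zero solution.*

**Proof.** The pair $(0,L^*)$ is a solution. Take any solution; all constants below are independent of $M$. We have $R^TV(y)=0$ and $E^TR=R^TR$. Multiplying the second identity in (3) by $MR^T$ and taking traces gives
$$M|R|^2=\sum_{s\in\mathcal G}y_s(1-y_s). \tag{6}$$
Hence $y$ lies in a fixed ball and $|R|^2=O(1/M)$. Lemma 10 gives $|R|\le K(|y|/M+|R|^2)$, so $|R|=O(|y|/M)$ for large $M$. Lemma 9 now gives
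$$y=\gamma(t)+O(|t|^\nu/M),\qquad|R|=O(|t|/M).$$
Substitute in (6). The sum telescopes, and since $\nu\ge2$ we obtain
$$4t-t^\nu-3t^{2\nu}=O(t^2/M).$$

Suppose there are solutions with $t\neq0$ along a sequence $M\to\infty$. The function $4-t^{\nu-1}-3t^{2\nu-1}$ is strictly decreasing and vanishes at $1$. Thus $t\to1$ and $y\to\mathbf 1$. By (4),
$$0=M\operatorname{tr}\big(R^TV(y)\Theta'(1)\big)=\nu M|R|^2-\sum_s\gamma_s'(1)y_s+O\big(M|R|\,|y-\mathbf 1|\big).$$
The right side tends to $-\sum_s\gamma_s'(1)<0$, a contradiction. Therefore $t=0$ for large $M$, which gives $y=0$, $R=0$ and $L=L^*$.

Now let $(\dot y,\dot Q)$ solve the linearization. The symmetric matrix $\dot Q$ maps $L^*$ into $L^{*\perp}$ and vice versa, and
$$\dot QV(0)+Q_{L^*}\dot V=0,$$
where $\dot V$ is the derivative of $V$ in the direction $\dot y$. The columns $u,v$ of $V(0)$ vanish, so those of $\dot V$ lie in $L^*$. Expand them in the basis $[V^\circ(0),E]$, as in Lemma 9. This gives $\dot y_{a_j}=\dot y_{b_j}=\dot y_{c_j}$, $\dot y_{d_j}=\dot y_{b_{j-1}}$, and $\dot y_{a_j}=0$ for $j\ge1$. Thus $\dot y=\dot t\,\gamma'(0)$ and $\sum_s\dot y_s=4\dot t$.

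The columns of $\dot R=\dot QE$ are orthogonal to $L^*$. By the second identity in (3) at $y=0$, we have $\sum_s\dot\rho_s=0$. Since $\dot y=-M\dot\rho$, it follows that $\dot t=0$, $\dot y=0$ and $\dot\rho=0$. Lemma 10 gives $\dot R=0$. So $\dot Q$ annihilates both $E$ and $V(0)$. It therefore annihilates $L^*$, and $\dot Q=0$. ■

### A.3 Proof of Theorem 2

Fix $M$ as in Lemma 11 and set $\sigma=12M/N$. We shall take $N$ large, fix it, and then let $I\to\infty$.

**Step 1. Reduction to a compact set.** In an equilibrium $\mathbf 1\in L$, and
$$T=\{(-\lambda\cdot\tau',\tau'):\tau'\in L\},\qquad\lambda=P_L(m_{i0}/m_{is})_{s\ge1}.$$
Write $p=\frac13+\sigma\tilde p$ and $\lambda=\mathbf 1+\sigma\tilde\lambda$, where $\tilde\lambda\in L$. With high probability $\langle\alpha_g\rangle$ is within $\sigma$ of $\frac13$ for each $g$. On this event, Lemma 8 places $z=(\tilde p,\tilde\lambda,L)$ in a compact set $\mathcal K$ independent of $\sigma$ and $I$. Here $L$ ranges over all subspaces of dimension at most $C$ that contain $\mathbf 1$. By (1), $y$ is a linear function of $\tilde p$ that does not depend on $\sigma$.

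For small $\sigma$, a consumer's optimal $\tau$ and $m$ are smooth functions of $(\sigma,z,\omega)$ near $\mathcal K$, by the implicit function theorem at $m=\mathbf 1$. Define
$$\psi^\sigma(z,\omega)=\sigma^{-1}\Big((\tau_s)_{s\ge1},\ (\alpha_gm_s-p_{sg}w_{sg})_{s\ge0,\ g=1,2}\Big).$$
Every equilibrium solves
$$\langle\psi^\sigma\rangle=0,\qquad Q_LV(y)=0. \tag{7}$$
Conversely, a solution of (7) at which $V(y)$ has rank $C$ determines a unique equilibrium, with $q=V^T\lambda$. The market for good $0$ clears by the budget equations. We omit from (7) the identity $Q_L\mathbf 1=0$, so the system is square when $\dim L=C$.

**Step 2. The mean system at $\sigma=0$.** The expectation of $\sigma\psi^\sigma$ vanishes at $\sigma=0$. Hence $\Psi^\sigma=\mathbb E\psi^\sigma$ extends smoothly to $\sigma=0$.

Let $T^0=\{(-\mathbf 1\cdot\tau',\tau'):\tau'\in L\}$, and let $\bar\zeta_s$ be the average of $\zeta_{sg}$ over goods. Linearizing $1/m\perp T$ gives
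$$\tau=-\sigma P_{T^0}\big(\tilde\alpha+\bar\zeta+(0,\tilde\lambda)\big)+O(\sigma^2).$$
The first block of $\Psi^0$ is therefore an invertible linear function of $\tilde\lambda\in L$. When it vanishes, the second block vanishes exactly when
$$\tilde p_{sg}=\operatorname{Cov}\big(\alpha_g,(Q_{T^0}\tilde\alpha)_s\big)\quad\text{for all }s,g .$$
We have $\tilde\alpha=\sum_{g=1,2}\tilde\alpha_g(\mathbf e_g-\mathbf e_0)$. Because $\mathbf 1\in L$, we also have $Q_{T^0}(\mathbf e_g-\mathbf e_0)=(0,Q_L\mathbf e_g)$. For $g,g'\in\{1,2\}$, the covariance of $\alpha_g-\alpha_0$ and $\alpha_{g'}$ is $1/12$ if $g=g'$ and zero otherwise. So $\Psi^0=0$ is equivalent to
$$\tilde\lambda=0,\qquad\tilde p_{sg}-\tilde p_{s0}=R_{sg}/12\quad(g=1,2),$$
where $R=Q_LE$ and $R_0=0$. By (1), this implies $y=-M\rho$.

Lemma 11 now shows that the system $\Psi^0=0$, $Q_LV(y)=0$ has the unique solution $(0,0,L^*)$, and that it is nonsingular. By compactness, for small $\sigma$ the system with $\Psi^\sigma$ also has a unique solution $z^\sigma$ in $\mathcal K$, again nonsingular.

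**Step 3. The mean solution has $\tilde p=0$ and $L=L^*$ exactly.** Fix these values, and temporarily remove $\sigma\tilde\alpha$ from endowments. The implicit function theorem gives $\tilde\lambda=O(\sigma)$ with $\mathbb E\tau=0$, and hence $\mathbb Em=\mathbf 1$. Since $\mathbf e_1,\mathbf e_2\in L^*$, optimality gives $m_0=\lambda_1m_1=\lambda_2m_2$. Taking expectations yields $\lambda_1=\lambda_2=1$, so $\tilde\alpha\in T$.

Restoring $\sigma\tilde\alpha$ therefore leaves $m$ unchanged and changes $\tau$ by a vector of mean zero. In particular, $m$ is independent of $\alpha$, and $\mathbb E[\alpha_gm_s]=\frac13=p_{sg}\mathbb Ew_{sg}$. This point solves the mean system, so it is $z^\sigma$. We now fix $N$ large enough for all the preceding statements.

**Step 4. Sampling.** By nonsingularity, $Q_LV(y)=0$ defines a manifold $\mathcal Y$ near $z^\sigma$, on which $\Psi^\sigma$ is a local diffeomorphism. By Lemma 7 and compactness, (7) has exactly one solution $z_I$ in $\mathcal K$ with high probability. Furthermore, $\sqrt I(z_I-z^\sigma)$ has a nondegenerate normal limit in coordinates on $\mathcal Y$.

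By (3), $\mathcal Y$ contains a smooth curve through $z^\sigma$ on which $y=\gamma(t)$ and $L$ is the range of $[V^\circ(\gamma(t)),E]$. Thus $t=y_{a_0}$ has nonzero differential on $\mathcal Y$. It follows that
$$\sqrt I\,t\Longrightarrow c_1\mathcal N\quad\text{with }c_1>0,\qquad R=O_P(I^{-1/2}).$$
With high probability $t\ne0$, so by Lemma 9 $V$ has rank $C$ and $z_I$ is the unique equilibrium. Near it, $(p,q)$ are smooth coordinates on $\mathcal Y$, and each consumer's first-order system is nonsingular by strict concavity. The equilibrium is therefore regular. This proves (a). Part (b) follows from $y_{a_n}=t^\nu(1+O(|R|))$ and $|V\Theta|=O(|t|^\nu)$.

For (c), expand consumer $i$'s future transfer as $V^\circ(y)\chi_i+(E-R)\xi_i$. The coefficients are uniformly bounded. The portfolio is $\Theta G^{-1}\xi_i$ plus the vector $\chi_i$, extended by zeros in the coordinates $u,v$. Uniformly in $i$,
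$$t^\nu\theta_i=\Theta(0)\,\xi(\omega_i)+o_P(1),$$
where $\xi(\omega)$ is the coefficient at $z^\sigma$. The first coordinate of $\xi(\omega)$ has positive variance, by the remark after Lemma 7. The law of large numbers and the limit law of $t$ give (c). ■

### A.4 Proof of Theorem 3

With high probability $\langle\alpha_g\rangle\ge\frac12\mathbb E\alpha_g$ for all $g$. This event depends only on tastes, and we work on it. By Lemma 8, equilibrium incomes and prices lie in fixed compact sets of positive vectors. Thus $|\theta_i|\le K/\Delta(p)$, and it suffices to bound $\Delta(p)$ from below. Put $k=S(D-1)$, the number of free future prices.

**Step 1. From probability to volume.** Condition on all the data except $w_1$. The triple $(p,L,m_1)$ determines
$$T=\{\tau\in\mathbb R\times L:\tau\perp1/m_1\},$$
and hence all demands. In equilibrium,
$$w_1=x_1+\sum_{i\ge2}(x_i-w_i). \tag{8}$$
On the compact sets above, the right side is a Lipschitz function of $(p,L,m_1)$ with constant $KI$. The variables $p_0,m_1$ have $D+S$ free coordinates, and $k+D+S=(S+1)D$ is the dimension of $w_1$.

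Let $\mathcal B$ be a semialgebraic subset of the graph of the map from future prices to $L$. Since $w_1$ has bounded density,
$$\Pr(\text{some equilibrium lies in }\mathcal B)\le KI^{(S+1)D}\,\mathcal H^k(\mathcal B), \tag{9}$$
where $\mathcal H^k$ is Hausdorff measure.

**Step 2. The volume.** Let $r$ be the generic rank of $V$; the case $r=0$ is trivial. The part of the graph where the rank is smaller has dimension less than $k$, so it contributes nothing to (9).

Divide the rest according to which $r\times r$ minor $f$ has the largest modulus. On each piece $\Delta(p)\ge|f|/K$. In a standard chart of the Grassmannian, the graph is parametrized by a map $F$ whose coordinates are the $k$ prices and ratios $f'/f$ of minors. All these coordinates lie in $[-1,1]$.

By the area formula and the Cauchy–Binet formula, the measure of the part where $|f|\le\varepsilon$ is at most a sum of integrals $\int|\det DF_\Lambda|$. Here $\Lambda$ ranges over sets of $k$ coordinates of $F$. Consider a term whose determinant is not identically zero. By Bézout's theorem, the number of nonsingular preimages of a point is bounded. So the term is at most $K$ times the volume of the image of this part under $F_\Lambda$.

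The map $(F_\Lambda,f)$ is given by polynomials of degree at most $2C$ over the common denominator $f$. By Bézout's theorem again, its image lies in an irreducible hypersurface $\Pi=0$ of degree at most $(2C)^k$. The polynomial $\Pi(\cdot,0)$ is nonzero, since otherwise irreducibility would force $f\equiv0$. On the image of our part, $|\Pi(\cdot,0)|\le K\varepsilon$.

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg (1973): for a nonzero polynomial of degree at most $d$, the subset of a cube where its modulus is at most $\varepsilon\le1$ has volume $O(\varepsilon^{1/d})$. With (9), this gives
$$\Pr(\text{some equilibrium has }\Delta(p)\le\varepsilon)\le KI^{(S+1)D}\varepsilon^{1/(2C)^k}+o(1).$$
Taking $\varepsilon$ to be a small multiple of $I^{-\kappa}$ proves the theorem. If $r=S$, the span is constant on the generic part. The volume estimate then applies directly to $f$, which has degree at most $S$. ■

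### A.5 Proof of Theorem 5

Normalize $p_s=(e^{-\ell_s},e^{\ell_s})$. Put $a=2\alpha-1$ and $k=\alpha^\alpha(1-\alpha)^{1-\alpha}\in[\frac12,1]$. The consumption index is
$$c_s=x_{s1}^\alpha x_{s2}^{1-\alpha}=ke^{a\ell_s}m_s,$$
and the arithmetic–geometric mean inequality gives $c_s/k\le x_{s1}+x_{s2}$. At an interior equilibrium $0<c_s<B$, and
$$\big(\pi_se^{a\ell_s}(B-c_s)\big)_s\perp T. \tag{10}$$
Let $\eta$ denote a nonnegative $O_P(I^{-1/2})$ quantity that does not depend on the equilibrium.

**Step 1. Every interior equilibrium has $\ell=O_P(I^{-1/2})$.** We have $x_{s2}=(1-\alpha)(c_s/k)e^{-2\alpha\ell_s}$. Market clearing gives $\frac34\le2B\langle e^{-2\alpha\ell_s}\rangle$. Since $2B\,\mathbb Ee^{-160\alpha}<\frac34$, we get $\ell_s<80$ with high probability. By symmetry between the goods, $|\ell_s|<80$.

Market clearing also gives $\langle am_s\rangle=-2\sinh\ell_s+O(\eta)$. Hence the vector $\langle a\tau\rangle\in T$ has coordinates $-2\sinh\ell_s+O(\eta)$. Define
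$$g_s=\langle(a/k)e^{a\ell_s}(B-c_s)\rangle .$$
By (10), $(\pi_sg_s)_s\perp T$. Using $(e^{2a\ell_s}-1)m_s=2\sinh(a\ell_s)c_s/k$, the symmetry of $a$ and Lemma 7, we find
$$g_s=B\,\mathbb E[(a/k)\sinh a\ell_s]-2\langle a\sinh(a\ell_s)\,c_s/k\rangle+2\sinh\ell_s+O(\eta).$$
In particular, $g_s=O(|\ell_s|+\eta)$.

Suppose $0\le\ell_s\le4$. The first term is at least $B\ell_s/3=19\ell_s$, and $\langle c_s/k\rangle\le2+O(\eta)$. So
$$g_s\ge19\ell_s-2\sinh\ell_s-O(\eta)\ge5\ell_s-O(\eta).$$

Suppose $\ell_s\ge4$. Each summand of $g_s$ with $a<0$ is at least $-2B/(4e)>-B/5$. Since $\langle c_s\rangle\le\frac52$, at most a fraction $5/57$ of consumers have $c_s>B/2$. With high probability, therefore, at least a fraction $1/7$ have both $a\ge\frac12$ and $c_s\le B/2$. Each of their summands is at least $e^2B/4$. Hence $g_s\ge B/20$.

Negative $\ell_s$ are symmetric. Thus $g_s\sinh\ell_s\ge\ell_s^2/K-O(\eta)|\ell_s|$ in all cases. The identity $\sum_s\pi_sg_s\langle a\tau_s\rangle=0$ now yields $|\ell|^2=O(\eta|\ell|+\eta^2)$, as required.

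**Step 2. The rank is almost surely two.** The second asset minus the first pays $-2(\sinh\ell_1,0,\sinh\ell_3)$. So the rank is one only if $\ell_1=\ell_3=0$.

Condition on all the data except $w_1$. In a rank-one equilibrium, consumer 1's condition (10) determines $T$ smoothly from $(\ell_0,\ell_2,m_1)$. The equations (10) are linear in $\tau$ and determine the other consumers' demands smoothly. By (8), $w_1\in\mathbb R^8$ lies in a smooth image of an open subset of $\mathbb R^6$. This has probability zero.

**Step 3. A curve containing all equilibria.** At rank two, $T$ has a basis
$$\mathbf b=(-q_1,e^{-\ell_1},e^{-\ell_2},e^{-\ell_3}),\qquad\mathbf d=(-r,\cos\varphi,0,\sin\varphi),$$
where $(\sinh\ell_1,\sinh\ell_3)$ is parallel to $(\cos\varphi,\sin\varphi)$.

Let $P$ be the projection onto $T$ in the inner product with weights $\pi$. At $\ell=0$, (10) gives $\tau=P((B/k)\mathbf 1-\bar m)$. Step 1 and $\langle\tau\rangle=0$ therefore imply $P\mathbf 1=o_P(1)$. Hence $z=(q_1,r,\ell)$ is within $o_P(1)$ of
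$$z_0(\varphi)=\big(1,\tfrac13(\cos\varphi+\sin\varphi),0\big).$$

Now treat $\varphi$ as a free parameter. Let $\psi$ consist of the two coordinates of $\tau$ in the basis $\mathbf b,\mathbf d$, and the four quantities $am_s-p_{s1}w_{s1}+p_{s2}w_{s2}$. Markets clear exactly when $\langle\psi\rangle=0$, and $\mathbb E\psi$ vanishes at $z_0(\varphi)$.

This zero is nonsingular. By the symmetry of $a$, the last four components of $\mathbb E\psi$ vanish at $\ell=0$ for every $T$. So the Jacobian is block triangular. Its $(q_1,r)$ block is $-(\mathbb E[B/k]-2)$ times the inverse Gram matrix of $\mathbf b,\mathbf d$. To compute the $\ell$ block, we may replace all endowments by one, since $\tau$ is affine in $w$. Then $\tau=0$ at $z_0$, and differentiating (10) at fixed $T$ gives $\dot\tau=a(B/k-4)P\dot\ell$. The block is
$$2\,\mathrm{Id}+\mathbb E[a^2(B/k-4)]\,P,$$
which is invertible.

Lemma 7 gives, with high probability, a unique nearby curve of zeros $z_I(\varphi)$. It contains all interior equilibria. Along it all consumers are interior. Indeed, at $z_0$ we have $m-2\cdot\mathbf 1=(\mathrm{Id}-P)(\bar m-2\cdot\mathbf 1)$. This vector has squared weighted norm at most $\frac12$, so $|m_s-2|\le\sqrt{3/2}$.

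**Step 4. Existence and size.** Along the curve, set $\xi_I(\varphi)=\sqrt I(\sinh\ell_1,\sinh\ell_3)$. By Lemma 7, $\xi_I$ is $O_P(1)$ in $C^1$. At each $\varphi$ it has a normal limit in the plane, and by continuity and compactness the densities of these limits are uniformly bounded.

We claim that $1/\inf_\varphi|\xi_I|=O_P(1)$. Suppose $|\xi_I'|\le K$ everywhere and $|\xi_I|\le\varepsilon$ somewhere. Then $|\xi_I|\le(K+1)\varepsilon$ at one of $O(1/\varepsilon)$ grid points. The limiting probability of this is $O((K+1)^2\varepsilon)$, which proves the claim.

Interior equilibria thus correspond, with high probability, to the zeros of
$$\Phi_I(\varphi)=\xi_I(\varphi)\cdot(\sin\varphi,-\cos\varphi).$$
A half-turn of $\varphi$, with $r$ replaced by $-r$, leaves $T$ unchanged. It therefore preserves $\xi_I$ and reverses the sign of $\Phi_I$, so a zero exists. This is the simplest case of the parity argument of Hirsch et al. (1990).

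At a zero,
$$\tau_i=(\theta_{i1}+\theta_{i2})\,\mathbf b\pm2I^{-1/2}|\xi_I(\varphi)|\,\theta_{i2}\,\mathbf d .$$
The coordinates of $\tau_i$ are uniformly bounded. The average modulus of the $\mathbf d$ coordinate converges, uniformly in $\varphi$, to a continuous function, which is positive by the remark after Lemma 7. This proves the bounds on portfolios. The payoff in Step 2 gives $\Delta(p)=O_P(I^{-1/2})$.

Finally, suppose a selection of spans converged in probability to a fixed plane. That plane would be spanned by $\mathbf 1$ and $(\cos\varphi_0,0,\sin\varphi_0)$ for some $\varphi_0$. The $C^1$ bound would give $\Phi_I(\varphi_0)=o_P(1)$, contradicting its nondegenerate normal limit. ■

### A.6 Proof of Corollary 6

Positions in each asset $c$ sum to zero, so $\max_i(-\theta_{ic})\ge\frac12\langle|\theta_c|\rangle$. Part (a) follows from Theorems 2 and 5.

For (b), work on the event that $V$ has rank $C$ and incomes and prices satisfy the bounds proved above. Choose a unit vector $\mathbf v$ with $|V\mathbf v|=\Delta(p)$. Marginal rates of substitution are bounded, so $|W\mathbf v|\le K\Delta(p)$.

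Let $D_i$ be minus the Hessian of consumer $i$'s indirect utility with respect to incomes. It is positive definite and uniformly bounded. Hold $p,q$ fixed and, for scalars $\varrho_i$, set
$$\dot\theta_i=\varrho_i(W^TD_iW)^{-1}\mathbf v .$$
Vary $x_i,\delta_i$ so as to preserve the budget equations and the spot first-order conditions. The asset first-order condition can be written $\delta_{i0}W^T(1/\delta_{is})_s=0$. Its derivative is $-\delta_{i0}\varrho_i\mathbf v$, and $\delta_{i0}$ is bounded.

Market clearing imposes only $(S+1)D+C$ homogeneous linear conditions on $\varrho$. For large $I$ they have a nonzero solution. For the resulting direction $\dot z$ we have $|J\dot z|\le K|\varrho|$. On the other hand, the Cauchy–Schwarz inequality gives
$$|\dot\theta_i|\ge|\varrho_i|\,\mathbf v^T(W^TD_iW)^{-1}\mathbf v\ge\frac{|\varrho_i|}{\mathbf v^TW^TD_iW\mathbf v}\ge\frac{|\varrho_i|}{K\Delta(p)^2}.$$
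The least singular value of $J$ is therefore at most $K\Delta(p)^2=O_P(I^{-2\kappa})$. The market-clearing rows give $\|J\|\ge1$, and (b) follows. ■
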